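\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\D}{\mathsf{D}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}

\title{A sharp sufficient maximum principle under deterministic curvature bounds for FBSDE games with delay and noisy memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a sufficient maximum principle for Nash equilibria of partial information games driven by forward backward stochastic differential equations (FBSDEs) with Lipschitz $C^1$ coefficients, jumps, delay and noisy memory. The Hamiltonians and the terminal rewards need not be concave. They only have to become concave when deterministic quadratic forms are subtracted, and these forms, which may be indefinite, are subject to a deterministic Riccati condition. The condition is optimal: for all deterministic forms that violate it, there is a game in which the remaining hypotheses hold and the conclusion fails. Consider a scalar state $x$ with a delay $y$ and a noisy memory $\Lambda$ of the same span $\delta$. A constant form $Q$ in $(x,y,\Lambda)$ with $Q_{yy},Q_{\Lambda\Lambda}\ge0$ satisfies the condition on every time horizon if and only if
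\[
Q_{xx}+Q_{yy}+\delta Q_{\Lambda\Lambda}+2\sqrt{Q_{xy}^2+\delta Q_{x\Lambda}^2}\le0 .
\]
The zero form gives a corrected version of a theorem of Dahl. We apply the results to a consumption game in which recent gains and losses are valued by an S-shaped function.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks how much concavity is needed for the maximum principle to produce a Nash equilibrium in a stochastic game with memory. The players control a jump diffusion $X$. Its coefficients depend on delayed values $Y_j(t)=X(t-\delta_j)$ and on the noisy memories $\Lambda_j(t)=\int_{t-\delta_j}^tX(s)dB(s)$ introduced by Dahl et al.~\cite{DMOR}. Each player has her own filtration, and evaluates the outcome partly through a backward stochastic differential equation (BSDE).

Games of this kind were studied by {\O}ksendal and Sulem~\cite{OS} without memory, and by Dahl~\cite{Dahl} with delay and noisy memory. The sufficient maximum principle in \cite[Theorem 3.1]{Dahl} asks that the terminal functions and the maximized Hamiltonians be concave. For sufficient principles with other kinds of memory, see Agram and R{\o}se~\cite{AR}, Zhang~\cite{Zhang} and the recent paper of Li and Shi~\cite{LiShi}, which covers noisy memory with general kernels and nonzero-sum games. To our knowledge, these results also rest on concavity of the Hamiltonian. The global maximum principles for delay systems of Meng et al.~\cite{MSWZ} and Li~\cite{Li} need no concavity, but they are necessary conditions.

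Concavity at each instant treats $X$, $Y_j$ and $\Lambda_j$ as unrelated variables, although the last two are built from the first. We use this link to let concavity in one variable pay for convexity in another. In Section~\ref{sec:suff} we require concavity only after subtraction of deterministic quadratic forms, which we call curvature bounds. The maximum principle is sufficient whenever these forms satisfy a Riccati condition (Theorem~\ref{thm:suff}). The unknown in this condition is one deterministic matrix function of size $2n+1$, where $n$ is the dimension of $X$, whatever the number of delays. The condition becomes weaker when a player receives her information late. The standing Lipschitz and growth assumptions are listed in Section~\ref{sec:problem}. With zero forms we recover the theorem of \cite{Dahl}, with three corrections explained in Remark~\ref{rem:Dahl}.

In Section~\ref{sec:nec} we show that the Riccati condition describes exactly the deterministic curvature bounds for which the sufficient principle is true (Theorem~\ref{thm:sharp}). We do not characterize random curvature bounds. In Section~\ref{sec:sol} we solve the adjoint equations, and reduce the Riccati condition to a scalar inequality for forms in a scalar state and its two memories of one span. This gives the formula in the abstract. Section~\ref{sec:app} treats a consumption game with non-concave Hamiltonians.

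Several of our ideas have precedents. Replacing concavity by a Riccati inequality is classical in deterministic control, see Zeidan~\cite{Zeidan} and, with delay, Lee and Yung~\cite{LeeYung}. For linear-quadratic stochastic problems with full information, uniform convexity is equivalent to strongly regular solvability of a Riccati equation. See Sun et al.~\cite{SLY}, and Hamaguchi and Wang~\cite{HW} for Volterra equations, where the unknown includes a kernel in three time variables. The equivalence of $(i)$ and $(ii)$ in Theorem~\ref{thm:sharp} is a result of this type for noisy memory, jumps, a backward component and late information. Dokuchaev~\cite{Dok} reduces a quadratic problem with multiplicative noise to a deterministic one when the controls are deterministic. The recursion in Section~\ref{sec:sol} is modelled on norm computations for isometries with orthogonal ranges, see Lehner~\cite{Lehner}.

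\section{The problem}
\label{sec:problem}

Let $B$ be a one-dimensional Brownian motion and $\tilde N$ an independent compensated Poisson random measure with $\sigma$-finite intensity $\nu$ on $\mb R$. Their augmented filtration is $(\mc F_t)_{t\in[0,T]}$. We write $L^2_{\mc P}$ for the predictable processes, with values in a separable Hilbert space, such that $\|\phi\|^2=E\int_0^T|\phi(t)|^2dt<\infty$. Processes that agree $dt\times P$-a.e.\ are identified, so we omit left limits. A bounded quadratic form is identified with its symmetric operator, and $Q[e]=\langle Qe,e\rangle$.

There are $L$ players. Player $i$ has a nonempty Borel control set $U_i\subseteq\mb R^d$, a memory span $\delta_i\ge0$ and a complete filtration $(\mc E^{(i)}_t)$. We fix a nondecreasing function $\rho_i$ with
\[
0\le\rho_i(t)\le t,\qquad \mc E^{(i)}_t\subseteq\mc F_{\rho_i(t)} .
\]
The choice $\rho_i(t)=t$ is possible for every subfiltration. The set $\mc A_i$ consists of the $U_i$-valued $u_i\in L^2_{\mc P}$ such that $u_i(t)$ is $\mc E_t^{(i)}$-measurable for a.e.\ $t$. Put $\mc A=\prod_i\mc A_i$.

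For $u\in\mc A$, the $\mb R^n$-valued state solves
\begin{equation}\label{eq:X}
dX(t)=b(t,M(t),u(t))dt+\sigma(t,M(t),u(t))dB(t)+\int_{\mb R}\gamma(t,M(t),u(t),\zeta)\tilde N(dt,d\zeta),
\end{equation}
and equals a given bounded Borel function for $t\le0$. Here
\[
M=(X,Y_1,\dots,Y_L,\Lambda_1,\dots,\Lambda_L),\quad Y_j(t)=X(t-\delta_j),\quad \Lambda_j(t)=\int_{(t-\delta_j)^+}^tX(s)dB(s).
\]
The scalar BSDE of player $i$ is
\begin{equation}\label{eq:W}
\begin{aligned}
dW_i(t)&=-g_i(t,\Theta_i(t),u(t))dt+Z_i(t)dB(t)+\int_{\mb R}K_i(t,\zeta)\tilde N(dt,d\zeta),\\
W_i(T)&=h_i(X(T)),
\end{aligned}
\end{equation}
where $\Theta_i=(M,W_i,Z_i,K_i)$. The values $\theta=(m,w,z,k)$ of $\Theta_i$ lie in $\mb V=\mb R^{n(2L+1)}\times\mb R^2\times L^2(\nu)$. Player $i$ maximizes
\[
J_i(u)=E\Big[\int_0^Tf_i(t,\Theta_i(t),u(t))dt+\varphi_i(X(T))\Big]+\psi_i(W_i(0)).
\]
We call $\hat u_i$ a \emph{best response} at $\hat u\in\mc A$ if $J_i(u_i,\hat u_{-i})\le J_i(\hat u)$ for all $u_i\in\mc A_i$. If this holds for every $i$, then $\hat u$ is a \emph{Nash equilibrium}.

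The following is assumed throughout. We regard $\gamma$ as $L^2(\nu;\mb R^n)$-valued.
\begin{itemize}
\item[(A)] The functions $b,\sigma,\gamma,g_i,f_i$ are predictable in $(t,\omega)$, continuous in $(\theta,u)$ and $C^1$ in $\theta$. There are a constant $C$ and $\varsigma\in L^2_{\mc P}$ such that, for $\phi=b,\sigma,\gamma,g_i$,
\[
|\nabla_\theta\phi|\le C,\qquad |\phi|+|f_i|^{1/2}+|\nabla_\theta f_i|\le C(\varsigma(t)+|\theta|+|u|).
\]
The functions $h_i,\varphi_i$ are $\mc F_T$-measurable and $C^1$ in $x$. They obey the bounds of $g_i,f_i$ respectively, with a square integrable random variable in place of $\varsigma(t)$. Finally, $\psi_i\in C^1(\mb R)$.
\end{itemize}

The Hamiltonian of player $i$ is
\[
H_i(t,\theta,u,\lambda,p,q,r)=f_i+\lambda g_i+p\cdot b+q\cdot\sigma+\int_{\mb R}r(\zeta)\cdot\gamma(\zeta)\nu(d\zeta).
\]
We write $H_i(t)$ for its value along the processes, and set its derivatives equal to zero for $t>T$. The adjoint equations are
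\begin{equation}\label{eq:lambda}
\begin{aligned}
d\lambda_i(t)&=\partial_wH_i(t)dt+\partial_zH_i(t)dB(t)+\int_{\mb R}\nabla_kH_i(t,\zeta)\tilde N(dt,d\zeta),\\
\lambda_i(0)&=\psi_i'(W_i(0)),
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:p}
\begin{aligned}
dp_i(t)&=-\mu_i(t)dt+q_i(t)dB(t)+\int_{\mb R}r_i(t,\zeta)\tilde N(dt,d\zeta),\\
p_i(T)&=\nabla\varphi_i(X(T))+\lambda_i(T)\nabla h_i(X(T)),
\end{aligned}
\end{equation}
where, with $\D_t$ as in Remark~\ref{rem:D},
\[
\mu_i(t)=\nabla_xH_i(t)+\sum_{j=1}^L\Big(E[\nabla_{y_j}H_i(t+\delta_j)|\mc F_t]+\int_t^{t+\delta_j}\D_t\nabla_{\Lambda_j}H_i(s)ds\Big).
\]
For each $u\in\mc A$, equations \eqref{eq:X}--\eqref{eq:p} have unique square integrable solutions. This is Proposition~\ref{prop:wp}, whose proof does not use Sections~\ref{sec:suff} and~\ref{sec:nec}.

\begin{remark}\label{rem:D}
\rm By the martingale representation theorem (see \cite{TangLi}), applied to each coordinate, every square integrable $\mc F_T$-measurable element $\Phi$ of a separable Hilbert space has a unique representation
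\[
\Phi=E\Phi+\int_0^T\D_s\Phi\,dB(s)+\int_0^T\!\!\int_{\mb R}\D_{s,\zeta}\Phi\,\tilde N(ds,d\zeta)
\]
with predictable square integrable integrands. In Malliavin notation, $\D_s\Phi=E[D_s\Phi|\mc F_s]$. The operators $\D$ commute with deterministic bounded linear maps. For every deterministic bounded quadratic form $F$, the It\^o isometry gives
\begin{equation}\label{eq:iso}
EF(\Phi)=F(E\Phi)+E\int_0^TF(\D_s\Phi)ds+E\int_0^T\!\!\int_{\mb R}F(\D_{s,\zeta}\Phi)\nu(d\zeta)ds .
\end{equation}
Let $\mc M$ be the bounded linear map $X\mapsto M$ on $L^2_{\mc P}$, with zero initial path. The isometry and Fubini's theorem show that
\begin{equation}\label{eq:dual}
\mu_i=\mc M^*\nabla_mH_i .
\end{equation}
\end{remark}

\section{Sufficient maximum principle under curvature bounds}
\label{sec:suff}

We collect the memory, the backward state, the control of player $i$ and the three coefficients of the pair $(X,W_i)$ in the vector
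\[
S_i(t,\theta,u)=\big(m,\,w,\,u_i,\,(b,-g_i),\,(\sigma,z),\,(\gamma,k)\big).
\]
It lies in $\mb S=\mb R^{n(2L+1)}\times\mb R\times\mb R^d\times\mb R^{n+1}\times\mb R^{n+1}\times L^2(\nu;\mb R^{n+1})$. A \emph{curvature bound} is a deterministic triple $(Q,G,\kappa)$. Here $Q(t)$ is a uniformly bounded Borel family of quadratic forms on $\mb S$, $G$ is a quadratic form on $\mb R^{n+1}$, and $\kappa\in\mb R$. No signs are prescribed.

Next we describe the possible increments of $S_i$, without reference to the coefficients of the game. Fix a nondecreasing $\rho$ with $0\le\rho(t)\le t$. An \emph{input} is a process $\iota=(v,\alpha,\beta,\Gamma)\in L^2_{\mc P}$, with values in the last four factors of $\mb S$, such that $v(t)$ is $\mc F_{\rho(t)}$-measurable for a.e.\ $t$. For $s\in[0,T]$ and $a=(a',a'')\in\mb R^{n+1}\times\mb R^n$, define $\chi=(\xi,\eta)\in\mb R^n\times\mb R$, $y_j$ and $\ell_j$ by
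\begin{equation}\label{eq:var}
\begin{aligned}
\chi(t)&=a'\one_{[s,T]}(t)+\int_0^t\alpha\,dr+\int_0^t\beta\,dB+\int_0^t\!\!\int_{\mb R}\Gamma\,\tilde N(dr,d\zeta),\\
y_j(t)&=\xi(t-\delta_j),\qquad \ell_j(t)=a''\one_{[s,s+\delta_j]}(t)+\int_{(t-\delta_j)^+}^t\xi\,dB,
\end{aligned}
\end{equation}
with $\xi=0$ at negative times. Put $e^{s,a,\iota}=(\xi,\bm y,\bm\ell,\eta,\iota)$. Together with $\chi(T)$, this is a random element of $\mb H=L^2(0,T;\mb S)\times\mb R^{n+1}$. It is linear in $(a,\iota)$, and its second moment is at most $C(|a|^2+\|\iota\|^2)$, uniformly in $s$. We use two derived notions.
\begin{itemize}
\item A \emph{variation} is a process $e^{0,a_c,\iota}$, where $a_c=((0,c),0)$ and $c\in\mb R$. Thus $\xi(0)=0$ and $\eta(0)=c$.
\item Let $\mc I_s$ be the space of deterministic inputs such that $\iota(t)=0$ for $t<s$, and $v(t)=0$ whenever $\rho(t)<s$. A \emph{response at $(s,a)$} is the deterministic path $\bar e^{s,a,\iota}$ obtained from some $\iota\in\mc I_s$ by deleting the three stochastic integrals in \eqref{eq:var}.
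\end{itemize}
For a bounded Borel family $R(t)$ of quadratic forms on $\mb R^{n+1}\times\mb R^n$, define a bounded quadratic form on $\mb H$ by
\[
F_R(e)=\int_0^T\Big\{Q(t)[e(t)]+R(t)[\beta(t),\xi(t)]+\int_{\mb R}R(t)[\Gamma(t,\zeta),0]\nu(d\zeta)\Big\}dt+G[\chi(T)].
\]

\begin{definition}
\rm We say that $R$ solves the \emph{Riccati inequality} of $(Q,G,\kappa)$ if
\begin{align}
\sup_{\iota\in\mc I_s}F_R(\bar e^{s,a,\iota})&\le R(s)[a]&&\text{for all }s\in(0,T],\ a\in\mb R^{2n+1},\label{eq:R1}\\
\sup_{\iota\in\mc I_0}F_R(\bar e^{0,a_c,\iota})&\le-\kappa c^2&&\text{for all }c\in\mb R.\label{eq:R2}
\end{align}
The bound $(Q,G,\kappa)$ is \emph{$\rho$-admissible} if the Riccati inequality of $(Q-\eps I,G,\kappa)$ has a solution for every $\eps>0$.
\end{definition}

The left hand sides are values of deterministic linear-quadratic problems. A solution for $\eps=0$ serves for every $\eps>0$. In particular the zero bound is admissible, with $R=0$.

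Given $\hat u\in\mc A$, we mark the corresponding processes with a hat. Given also a curvature bound $(Q_i,G_i,\kappa_i)$, put
\[
\begin{aligned}
H_i^Q(t,\theta,v)={}&H_i\big(t,\theta,(v,\hat u_{-i}(t)),\hat\lambda_i(t),\hat p_i(t),\hat q_i(t),\hat r_i(t)\big)\\
&-Q_i(t)\big[S_i(t,\theta,(v,\hat u_{-i}(t)))-\hat S_i(t)\big].
\end{aligned}
\]
Let $\mc U_i(t)$ be the set of square integrable, $\mc E_t^{(i)}$-measurable random variables with values in $U_i$.

\begin{theorem}\label{thm:suff}
Assume (A). Let $\hat u\in\mc A$, and let $(Q_i,G_i,\kappa_i)$ be a curvature bound for player $i$. Suppose that:
\begin{itemize}
\item (Concavity I) The function $w\mapsto\psi_i(w)-\kappa_iw^2$ is concave, and a.s.\ so is
\[
x\mapsto\varphi_i(x)+\hat\lambda_i(T)h_i(x)-G_i\big[x-\hat X(T),\,h_i(x)-h_i(\hat X(T))\big].
\]
\item (The conditional maximum principle) For a.e.\ $t$ and all $v\in\mc U_i(t)$,
\[
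E[H_i^Q(t,\hat\Theta_i(t),v)|\mc E_t^{(i)}]\le E[H_i^Q(t,\hat\Theta_i(t),\hat u_i(t))|\mc E_t^{(i)}].
\]
\item (Concavity II) For a.e.\ $t$, the function
\[
\mc H_i(t,\vartheta)=\sup_{v\in\mc U_i(t)}E[H_i^Q(t,\vartheta,v)]
\]
is concave in $\vartheta\in L^2(\mc F_t;\mb V)$.
\item (The Riccati condition) The bound $(Q_i,G_i,\kappa_i)$ is $\rho_i$-admissible.
\end{itemize}
Then $\hat u_i$ is a best response at $\hat u$. If the conditions hold for every $i$, then $\hat u$ is a Nash equilibrium.
\end{theorem}

\begin{proof}
Let $u=(u_i,\hat u_{-i})$ with $u_i\in\mc A_i$. We drop the index $i$, and write $\Delta$ for the difference between a quantity under $u$ and under $\hat u$. In $\Delta H$, both terms carry the adjoint processes of $\hat u$.

\emph{Step 1: the difference of the performances.} It\^o's product rule and \eqref{eq:dual} give
\[
E[\hat p(T)\cdot\Delta X(T)]=E\int_0^T\big\{\hat p\cdot\Delta b+\hat q\cdot\Delta\sigma+\langle\hat r,\Delta\gamma\rangle-\nabla_m\hat H\cdot\Delta M\big\}dt
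\]
and
\[
E[\hat\lambda(T)\Delta h]-\hat\lambda(0)\Delta W(0)=E\int_0^T\big\{-\hat\lambda\Delta g+\partial_w\hat H\Delta W+\partial_z\hat H\Delta Z+\langle\nabla_k\hat H,\Delta K\rangle\big\}dt .
\]
The local martingale terms have mean zero by the Burkholder--Davis--Gundy inequality, since all four semimartingales have square integrable suprema and coefficients in $L^2_{\mc P}$. Subtracting, and using the definition of $H$, we obtain
\begin{equation}\label{eq:gap}
\begin{aligned}
\Delta J={}&E\int_0^T\big\{\Delta H-\langle\nabla_\theta\hat H,\Delta\Theta\rangle\big\}dt\\
&+E\big[\Delta\varphi+\hat\lambda(T)\Delta h-\hat p(T)\cdot\Delta X(T)\big]+\big(\Delta\psi-\hat\lambda(0)\Delta W(0)\big).
\end{aligned}
\end{equation}

\emph{Step 2: a quadratic upper bound.} By \eqref{eq:X} and \eqref{eq:W}, the process $e=\Delta S$ is a variation, with $c=\Delta W(0)$ and $\chi(T)=(\Delta X(T),\Delta h)$. The second function in Concavity~I has gradient $\hat p(T)$ at $\hat X(T)$. Hence the second line of \eqref{eq:gap} is at most $EG[\chi(T)]+\kappa c^2$.

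For the first line we use Arrow's argument. Fix $t$ outside a null set, and omit it from the notation. By (A), the expectations defining $\mc H$ are finite, so $\mc H>-\infty$. The maximum principle gives $\mc H(\hat\Theta)=E\hat H$. For $\eps>0$ we have
\[
\hat\Theta=\tfrac{\eps}{1+\eps}\Theta+\tfrac1{1+\eps}(\hat\Theta-\eps\Delta\Theta).
\]
Concavity II therefore yields
\[
\mc H(\Theta)-\mc H(\hat\Theta)\le\frac{\mc H(\hat\Theta)-\mc H(\hat\Theta-\eps\Delta\Theta)}{\eps}\le\frac{E[\hat H-H^Q(\hat\Theta-\eps\Delta\Theta,\hat u_i)]}{\eps}.
\]
As $S$ is Lipschitz in $\theta$, the term containing $Q$ contributes $O(\eps)$ on the right. By dominated convergence, the right hand side tends to $E\langle\nabla_\theta\hat H,\Delta\Theta\rangle$. Since $EH^Q(\Theta,u_i)\le\mc H(\Theta)$, it follows that
\[
E[\Delta H-\langle\nabla_\theta\hat H,\Delta\Theta\rangle]\le EQ[e].
\]
Integrating in $t$, we get
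\begin{equation}\label{eq:quad}
\Delta J\le EF_0(e)+\kappa c^2 .
\end{equation}

\emph{Step 3: the right hand side of \eqref{eq:quad} is nonpositive for every variation.} The variable $\iota(t)$ is $\mc F_t$-measurable, and $v(t)$ is $\mc F_{\rho(t)}$-measurable. So the paths $\D_s\iota$ and $\D_{s,\zeta}\iota$ belong to $\mc I_s$ almost everywhere. From \eqref{eq:var},
\[
\begin{aligned}
\D_s\chi(t)&=\beta(s)\one_{[s,T]}(t)+\int_0^t\D_s\alpha(r)dr,&\D_s\ell_j(t)&=\xi(s)\one_{[s,s+\delta_j]}(t),\\
\D_{s,\zeta}\chi(t)&=\Gamma(s,\zeta)\one_{[s,T]}(t)+\int_0^t\D_{s,\zeta}\alpha(r)dr,&\D_{s,\zeta}\ell_j(t)&=0,
\end{aligned}
\]
and $\D$ commutes with the delays. Thus, almost everywhere, $\D_se$ is a response at $(s,(\beta(s),\xi(s)))$, and $\D_{s,\zeta}e$ is a response at $(s,(\Gamma(s,\zeta),0))$. Also, $Ee$ is a response at $(0,a_c)$.

Suppose first that $R$ solves the Riccati inequality of $(Q,G,\kappa)$. Apply \eqref{eq:iso} to $F_R$, and estimate the three terms by \eqref{eq:R2} and \eqref{eq:R1}:
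\[
EF_R(e)\le-\kappa c^2+E\int_0^T\Big\{R(s)[\beta(s),\xi(s)]+\int_{\mb R}R(s)[\Gamma(s,\zeta),0]\nu(d\zeta)\Big\}ds .
\]
The last expectation equals $EF_R(e)-EF_0(e)$. Hence $EF_0(e)+\kappa c^2\le0$. In general, apply this to $Q-\eps I$ and let $\eps\to0$. By \eqref{eq:quad}, $\Delta J\le0$.
\end{proof}

\begin{remark}\label{rem:check}
\rm Concavity II follows from either of two pointwise conditions.
\begin{enumerate}
\item[$(i)$] The set $U_i$ is convex and $H_i^Q$ is concave in $(\theta,v)$. A partial supremum of a jointly concave function is concave.
\item[$(ii)$] We have $\mc E_t^{(i)}=\mc F_t$, and $\sup_{v\in U_i}H_i^Q(t,\theta,v)$ is concave in $\theta$. Here supremum and expectation commute: maximize over finitely many points of a dense sequence in $U_i$, and use monotone convergence.
\end{enumerate}
If $Q_i$ involves only $m$, the conditional maximum principle is the usual one for $H_i$.
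\end{remark}

\begin{remark}\label{rem:Dahl}
\rm For $L=2$, $n=1$ and zero curvature bounds, Theorem~\ref{thm:suff} gives \cite[Theorem 3.1]{Dahl}, with (A) in place of the existence and integrability hypotheses made there. Three corrections are involved. In the two examples below, $U_1=[-1,1]$, and the initial path and all unspecified data are zero.
\begin{enumerate}
\item[$(i)$] The proof in \cite{Dahl} uses $\hat\lambda_i(T)\ge0$, which is not among the hypotheses. With this inequality, concavity of $\varphi_i,h_i,\psi_i$ implies our Concavity~I.
\item[$(ii)$] In \cite{Dahl}, $\mu_i$ contains only the term $j=i$ of our sum. All terms are needed. Take $b=u_1$, $g_1=y_2-u_1^2/2$, $\psi_1(w)=w$ and $\delta_2<T$. Without the term $j=2$ we get $p_1=0$, and $\hat u=0$ satisfies the hypotheses. But $J_1(\eps,0)=\eps(T-\delta_2)^2/2-\eps^2T/2>0=J_1(\hat u)$ for small $\eps>0$.
\item[$(iii)$] Under partial information, concavity of the conditional Hamiltonian in deterministic arguments is not enough. Let $\mc E^{(1)}$ be trivial, $\sigma=u_1$ and $f_1=x^2\operatorname{sign}(B(t)^2-m_t)$, where $m_t$ is the median of $B(t)^2$. At $\hat u=0$ the adjoint processes vanish, and $EH_1=0$ for every deterministic argument. Yet $J_1(1,0)=E\int_0^T|B(t)^2-m_t|dt>0$. This is why Concavity~II is stated for random arguments.
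\end{enumerate}
\end{remark}

\section{Necessary maximum principle and necessity of the Riccati condition}
\label{sec:nec}

We first record the necessary maximum principle, a variant of \cite[Theorem 4.1]{Dahl} that allows control constraints. It uses one more assumption.
\begin{itemize}
\item[(A$'$)] The sets $U_i$ are convex. The coefficients are $C^1$ in $(\theta,u)$, and their derivatives in $u$ obey the same bounds as those in $\theta$.
\end{itemize}

\begin{proposition}\label{prop:nec}
Assume (A) and (A$'$). Every Nash equilibrium $\hat u$ satisfies, for each $i$ and $dt\times P$-a.e.,
\begin{equation}\label{eq:foc}
E[\nabla_{u_i}\hat H_i(t)|\mc E_t^{(i)}]\cdot(v-\hat u_i(t))\le0\qquad\text{for all }v\in U_i .
\end{equation}
Conversely, let $\hat u\in\mc A$ satisfy \eqref{eq:foc}. If each player has a $\rho_i$-admissible bound for which Concavity~I holds and $H_i^Q$ is concave in $(\theta,v)$, then $\hat u$ is a Nash equilibrium.
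\end{proposition}

\begin{proof}
Apply \eqref{eq:gap} to the control $\hat u_i+\eps(u_i-\hat u_i)$. By Proposition~\ref{prop:wp}, $\Delta\Theta_i$, $\Delta X(T)$ and $\Delta W_i(0)$ are $O(\eps)$ in $L^2$. Write each difference in \eqref{eq:gap} as the integral of a gradient along a segment. By continuity and the growth bounds, these gradients converge in $L^2$ to their values at $\hat u$. The Cauchy--Schwarz inequality gives
\[
\Delta J_i=\eps E\int_0^T\nabla_{u_i}\hat H_i\cdot(u_i-\hat u_i)dt+o(\eps).
\]
So the expectation is nonpositive. For fixed $v\in U_i$, take $u_i=v$ where the inequality in \eqref{eq:foc} fails, and $u_i=\hat u_i$ elsewhere. This shows that it fails only on a null set. A countable dense set of points $v$ gives \eqref{eq:foc}.

Conversely, $H_i^Q$ and $H_i$ have the same gradient at $(\hat\Theta_i,\hat u_i)$. Thus \eqref{eq:foc} and concavity in $v$ imply the conditional maximum principle. Now use Remark~\ref{rem:check}$(i)$ and Theorem~\ref{thm:suff}.
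\end{proof}

The next theorem says that the class of curvature bounds in Theorem~\ref{thm:suff} cannot be enlarged.

\begin{theorem}\label{thm:sharp}
Fix $n,d,L,T,\nu$, the spans $\delta_j$, the function $\rho$ and a curvature bound $(Q,G,\kappa)$. The following are equivalent:
\begin{enumerate}
\item[$(i)$] The bound is $\rho$-admissible.
\item[$(ii)$] $EF_0(e)+\kappa c^2\le0$ for every variation $e$.
\item[$(iii)$] In every game satisfying (A) and $\mc E_t^{(1)}\subseteq\mc F_{\rho(t)}$, the first three conditions of Theorem~\ref{thm:suff}, for player $1$ and this bound, imply that $\hat u_1$ is a best response.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} shows that $(i)$ implies $(iii)$.

\medskip
\emph{$(iii)$ implies $(ii)$.} Suppose that $EF_0(e)+\kappa c^2>0$ for some variation. We use superscripts $x$ and $w$ for the components in $\mb R^n$ and $\mb R$. The strict inequality survives small changes of $(c,\iota)$, so we may make the following modifications in turn.

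By truncation, $\iota$ is bounded. After replacing $v$ by a small fixed vector where $|v|$ is small, $|v|$ is bounded away from zero. After adding a small constant to one coordinate of $\alpha^x$, we have $\xi(T)\ne0$ a.s., because only countably many constants fail to achieve this. Finally, replace $\eta(T)$ by $\eta(T)\one_{\{|\eta(T)|\le C|\xi(T)|\}}$ with $C$ large. Keep $\alpha^w$, and obtain new $c,\beta^w,\Gamma^w$ from the martingale representation of $\eta(T)-\int_0^T\alpha^wdt$. Then $\eta(T)=\pi\cdot\xi(T)$ for a bounded $\mc F_T$-measurable vector $\pi$. The new $\beta^w,\Gamma^w$ need not be bounded.

Consider the game with zero initial path, $U_i=\mb R^d$, $\mc E_t^{(1)}=\mc F_{\rho(t)}$ and
\[
(b,\sigma,\gamma,g_1)=\frac{u_1\cdot v(t)}{|v(t)|^2}\big(\alpha^x(t),\beta^x(t),\Gamma^x(t),-\alpha^w(t)\big),\qquad h_1(x)=\pi\cdot x,
\]
\[
f_1=Q(t)[S_1(t,\theta,u)],\qquad\varphi_1(x)=G[x,h_1(x)],\qquad\psi_1(w)=\kappa w^2 .
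\]
The other players have zero data. Assumption (A) holds. At $\hat u=0$, all state and adjoint processes vanish. Hence $H_1^Q$ and both functions in Concavity~I vanish identically, and the first three conditions hold. For $u_1=v$, uniqueness gives $X=\xi$ and $(W_1,Z_1,K_1)=(\eta,\beta^w,\Gamma^w)$. So $S_1=e$, and
\[
J_1(v,0)=EF_0(e)+\kappa c^2>0=J_1(\hat u).
\]
Thus $(iii)$ fails.

\medskip
\emph{$(ii)$ implies $(i)$.} Fix $\eps>0$, and replace $Q$ by $Q-\eps I$ in the definition of $F_R$. Then
\begin{equation}\label{eq:coer}
EF_0(e^{0,a_c,\iota})+\kappa c^2\le-\eps\|\iota\|^2 .
\end{equation}
Since $e^{s,a,\iota}=e^{0,0,\iota}+e^{s,a,0}$, there is a constant $C_1$ such that, for all $s,a,\iota$,
\begin{equation}\label{eq:apriori}
EF_0(e^{s,a,\iota})\le-\eps\|\iota\|^2+C\|\iota\||a|+C|a|^2\le C_1|a|^2 .
\end{equation}

We construct linear maps $\mc T^k_s:\mb R^{2n+1}\to\mb H$, bounded and Borel in $s$, such that $\mc T^k_sa$ is a response at $(s,a)$. Along with them we define
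\[
R_0=0,\qquad R_{k+1}(s)[a]=F_{R_k}(\mc T_s^ka).
\]
For $k=0,1$, let $\mc T_s^ka=\bar e^{s,a,0}$ be the response with zero input. Now let $k\ge2$, and suppose that $\mc T^0,\dots,\mc T^{k-1}$ are given. We claim that for each response $\bar e^{s,a,\bar\iota}$ there is an input $\iota$ with
\begin{equation}\label{eq:lift}
E\iota=\bar\iota,\qquad EF_0(e^{s,a,\iota})=F_{R_k}(\bar e^{s,a,\bar\iota}).
\end{equation}

To prove this, put $e_0=\bar e^{s,a,\bar\iota}$. For $0\le l<k$, define the $\mb H$-valued stochastic integrals
\[
e_{l+1}=\int_0^T\mc T_r^{k-1-l}(\beta_l(r),\xi_l(r))dB(r)+\int_0^T\!\!\int_{\mb R}\mc T_r^{k-1-l}(\Gamma_l(r,\zeta),0)\tilde N(dr,d\zeta),
\]
where the subscript $l$ marks the components of $e_l$. A response at time $r$ vanishes before $r$, and its $v$-component vanishes where $\rho(t)<r$. Hence, by induction, $e_l(t)$ is $\mc F_t$-measurable and $v_l(t)$ is $\mc F_{\rho(t)}$-measurable for a.e.\ $t$, and the integrals are well defined. Bounded linear maps commute with stochastic integration, so
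\[
\chi_{l+1}(t)=\int_0^t\alpha_{l+1}dr+\int_0^t\beta_l\,dB+\int_0^t\!\!\int_{\mb R}\Gamma_l\,\tilde N(dr,d\zeta),\qquad\ell_{j,l+1}(t)=\int_{(t-\delta_j)^+}^t\xi_l\,dB,
\]
and $y_{j,l+1}(t)=\xi_{l+1}(t-\delta_j)$. By the choice of $\mc T^1$ and $\mc T^0$, the inputs of $e_{k-1}$ and $e_k$ vanish. Therefore $\chi_k=0$ as well. Summing over $l$, we find that $e=e_0+\dots+e_k$ satisfies \eqref{eq:var}. That is, $e=e^{s,a,\iota}$ with $\iota=\sum_l\iota_l$, and $E\iota=\bar\iota$.

Each $e_l$ is an $l$-fold iterated stochastic integral with deterministic kernels. Integrals of different orders are uncorrelated, so $EF_0(e)=\sum_lEF_0(e_l)$. By \eqref{eq:iso} and the definition of $R_{k-l}$,
\[
\begin{aligned}
EF_{R_{k-1-l}}(e_{l+1})&=E\int_0^T\Big\{R_{k-l}(r)[\beta_l,\xi_l]+\int_{\mb R}R_{k-l}(r)[\Gamma_l,0]\nu(d\zeta)\Big\}dr\\
&=EF_{R_{k-l}}(e_l)-EF_0(e_l).
\end{aligned}
\]
Adding these identities and using $R_0=0$ gives $\sum_lEF_0(e_l)=F_{R_k}(e_0)$. This proves \eqref{eq:lift}.

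Since $\|\iota\|\ge\|\bar\iota\|$, it follows from \eqref{eq:coer}--\eqref{eq:lift} that all responses satisfy
\begin{equation}\label{eq:two}
F_{R_k}(\bar e^{s,a,\bar\iota})\le C_1|a|^2,\qquad F_{R_k}(\bar e^{0,a_c,\bar\iota})+\kappa c^2\le-\eps\|\bar\iota\|^2 .
\end{equation}
We can now define $\mc T^k$. Using $\bar e^{s,a,\iota}=\bar e^{0,0,\iota}+\bar e^{s,a,0}$, write
\[
F_{R_k}(\bar e^{s,a,\iota})=\langle A\iota,\iota\rangle+2\langle A_sa,\iota\rangle+F_{R_k}(\bar e^{s,a,0}),
\]
where $A$ is a bounded symmetric operator on $\mc I_0$, and $A_s:\mb R^{2n+1}\to\mc I_0$ is bounded and Borel in $s$. By \eqref{eq:two} with $c=0$, we have $A\le-\eps I$. The orthogonal projection $P_s$ onto $\mc I_s$ is multiplication by indicator functions, and is strongly Borel in $s$. The unique maximizer over $\mc I_s$ is
\[
\iota=(I-P_s-P_sAP_s)^{-1}P_sA_sa .
\]
The operator being inverted is bounded and positive definite, uniformly in $s$. A Neumann series therefore shows that the maximizer is bounded and Borel in $s$. Let $\mc T_s^ka$ be the corresponding response. This completes the induction, and
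\begin{equation}\label{eq:iter}
R_{k+1}(s)[a]=\max_{\iota\in\mc I_s}F_{R_k}(\bar e^{s,a,\iota})\le C_1|a|^2,\qquad k\ge2 .
\end{equation}

It remains to pass to the limit. On responses with zero input, $F_R$ depends on $R$ only through $R(t)[0,\cdot]$. If also $a'=0$, it does not depend on $R$ at all. Hence $R_1(t)[0,\cdot]=R_2(t)[0,\cdot]$, and
\[
R_3(s)[a]\ge F_{R_2}(\bar e^{s,a,0})=F_{R_1}(\bar e^{s,a,0})=R_2(s)[a].
\]
As $F_R$ is nondecreasing in $R$, \eqref{eq:iter} gives $R_2\le R_3\le\dots\le C_1I$. So $R_k$ converges pointwise to a bounded Borel function $R$. For each fixed response, dominated convergence in \eqref{eq:iter} and \eqref{eq:two} gives \eqref{eq:R1} and \eqref{eq:R2}.
\end{proof}

If $Q$ does not involve the control component, we may take $v$ constant in the counterexample. It then works for every filtration $\mc E^{(1)}$. If moreover $L=2$, $n=1$, $G=0$, $\kappa=0$ and $Q$ involves only $(x,y_1,\Lambda_1)$, the counterexample belongs to the class of games in \cite{Dahl}.

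For linear-quadratic games there is also a converse for each individual game.

\begin{corollary}
Assume (A), $U_i=\mb R^d$ and $\mc E_t^{(i)}=\mc F_{\rho_i(t)}$. Let $b,\sigma,\gamma,g_i,h_i$ be affine in the states and controls, with bounded deterministic linear parts. Let $f_i,\varphi_i,\psi_i$ be quadratic, with bounded deterministic quadratic parts. Suppose that for some $\eps>0$, all $i$ and all $u_i\in\mc A_i$,
\[
J_i(u_i,\hat u_{-i})\le J_i(\hat u)-\eps\|u_i-\hat u_i\|^2 .
\]
Then there are curvature bounds with which $\hat u$ satisfies all conditions of Theorem~\ref{thm:suff}.
\end{corollary}

\begin{proof}
A point $e\in\mb S$ determines $v$ and $\theta=(\xi,\bm y,\bm\ell,\eta,\beta^w,\Gamma^w)$. Let $S_i^0$ be the linear part of $S_i$ in $(\theta,u_i)$. Let $f_i^0$ be the quadratic part of $f_i$ in these variables, and $\varphi_i^0$ that of $\varphi_i$. For a constant $C_2$, put $\kappa_i=\psi_i''/2$ and
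\[
Q_i(t)[e]=f_i^0(t,\theta,v)-C_2|e-S_i^0(t,\theta,v)|^2,\qquad G_i[\xi,\eta]=\varphi_i^0(\xi)-C_2|\eta-\nabla h_i\cdot\xi|^2 .
\]
The two penalties vanish on increments of $S_i$ and of $(x,h_i(x))$. So $H_i^Q$ and the functions in Concavity~I are affine. By Proposition~\ref{prop:nec} and its proof, the first three conditions hold.

For a variation $e$, let $\varpi^2=\|e-S_i^0(\cdot,\theta,v)\|^2+E|\eta(T)-\nabla h_i\cdot\xi(T)|^2$. The variation solves the homogeneous linear state equations for the control $v$, up to additive errors of size $\varpi$. By Proposition~\ref{prop:wp}, $(e,c)$ is within $C\varpi$ of the increment produced by the deviation $\hat u_i+v$. That increment has size at most $C\|v\|$. On it, $EF_0+\kappa_ic^2$ is the quadratic part of $J_i$, which is at most $-\eps\|v\|^2$. Therefore
\[
EF_0(e)+\kappa_ic^2\le-\eps\|v\|^2+C\|v\|\varpi+(C-C_2)\varpi^2,
\]
with $C$ independent of $C_2$. For large $C_2$ this is nonpositive, and Theorem~\ref{thm:sharp} gives admissibility.
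\end{proof}

\section{Solution of the adjoint FBSDE and of the Riccati inequality}
\label{sec:sol}

We first show that the processes in Theorem~\ref{thm:suff} always exist.

\begin{proposition}\label{prop:wp}
Under (A), for each fixed $u\in\mc A$, equations \eqref{eq:X}--\eqref{eq:p} have unique solutions in $L^2_{\mc P}$, and $X,W_i,\lambda_i,p_i$ have square integrable suprema. Moreover, $(\Theta_i,X(T),W_i(0))$ is Lipschitz in $L^2$ with respect to additive perturbations of $b,\sigma,\gamma,g_i,h_i$.
\end{proposition}

\begin{proof}
Write $\|\phi\|_c^2=E\int_0^Te^{ct}|\phi(t)|^2dt$ and $C_0=1+L+\sum_j\delta_j$. For every $c\ge0$, the It\^o isometry gives $\|\mc M\xi\|_{-c}^2\le C_0\|\xi\|_{-c}^2$. By duality, $\|\mc M^*\phi\|_c^2\le C_0\|\phi\|_c^2$.

By the first bound, the Picard map of \eqref{eq:X} has Lipschitz constant $O(c^{-1/2})$ for $\|\cdot\|_{-c}$. It is a contraction for large $c$, which gives existence, uniqueness and stability of $X$. Equation \eqref{eq:W} is then a Lipschitz BSDE with square integrable data. Such an equation has a unique solution, which is Lipschitz in the data, see \cite{TangLi}. Equation \eqref{eq:lambda} does not contain $(p_i,q_i,r_i)$, because $b,\sigma,\gamma$ do not depend on $(w,z,k)$. It is a linear SDE with bounded coefficients and free terms in $L^2_{\mc P}$.

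For \eqref{eq:p}, insert a given $(p,q,r)\in L^2_{\mc P}$ in $\mu_i$. Solve the resulting equation by martingale representation, and call the solution $(p',q',r')$. For two such triples and $c\ge2$, It\^o's formula for $e^{ct}|\Delta p'(t)|^2$ and \eqref{eq:dual} give
\[
\|\Delta(p',q',r')\|_c^2\le\frac2c\|\Delta\mu_i\|_c^2\le\frac{CC_0}{c}\|\Delta(p,q,r)\|_c^2 .
\]
This is a contraction for large $c$. Doob's inequality bounds the suprema.
\end{proof}

We now make the Riccati condition explicit. For the rest of the section let $n=1$, and fix one span $\delta=\delta_j>0$. Write $y,\Lambda,\ell$ for $y_j,\Lambda_j,\ell_j$. Let
\begin{equation}\label{eq:Q3}
Q[x,y,\Lambda]=Q_{xx}x^2+Q_{yy}y^2+Q_{\Lambda\Lambda}\Lambda^2+2Q_{xy}xy+2Q_{x\Lambda}x\Lambda+2Q_{y\Lambda}y\Lambda,
\end{equation}
where the coefficients are bounded Borel functions of $t$. With the convention that terms evaluated after time $T$ are zero, put
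\[
\begin{aligned}
A(t)&=Q_{xx}(t)+Q_{yy}(t+\delta)+\int_t^{t+\delta}Q_{\Lambda\Lambda}(s)ds,\\
\mc L\phi(t)&=(Q_{xy}^2\phi)(t+\delta)+\int_t^{t+\delta}(Q_{x\Lambda}^2\phi)(s)ds .
\end{aligned}
\]

\begin{theorem}\label{thm:explicit}
Let $n=1$, let $Q$ have the form \eqref{eq:Q3}, and let $\rho$ be arbitrary.
\begin{enumerate}
\item[$(i)$] The bound $(Q,0,0)$ is $\rho$-admissible if and only if, for every $\eps>0$, there is a bounded Borel function $\tau$ with $\inf\tau>0$ and
\begin{equation}\label{eq:tau}
\tau+A+\mc L(1/\tau)\le\eps\qquad\text{a.e.\ on }[0,T].
\end{equation}
\item[$(ii)$] Let $Q$ be constant, with $Q_{yy},Q_{\Lambda\Lambda}\ge0$. Then $(Q,0,0)$ is admissible for every $T$ if and only if
\begin{equation}\label{eq:formula}
Q_{xx}+Q_{yy}+\delta Q_{\Lambda\Lambda}+2\sqrt{Q_{xy}^2+\delta Q_{x\Lambda}^2}\le0 .
\end{equation}
In that case $(e^{-rt}Q,0,0)$ is admissible for all $r\ge0$ and all $T$.
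\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ For $\xi\in L^2_{\mc P}$, let $y$ and $\ell$ be its delay and its noisy memory, and put $\mc V\xi=Q_{xy}y+Q_{x\Lambda}\ell$. The variable $y(t)$ is $\mc F_{(t-\delta)^+}$-measurable. It is therefore orthogonal to every It\^o integral over $[(t-\delta)^+,t]$. With the It\^o isometry, this gives
\begin{equation}\label{eq:V}
EF_0=\langle A\xi,\xi\rangle+2\langle\xi,\mc V\xi\rangle,\qquad\langle\phi\mc V\xi,\mc V\xi'\rangle=\langle(\mc L\phi)\xi,\xi'\rangle
\end{equation}
for all bounded deterministic $\phi$, with inner products in $L^2_{\mc P}$. The $\xi$-components of variations are dense in $L^2_{\mc P}$, since they include all backward moving averages. By Theorem~\ref{thm:sharp}, admissibility thus means that the first expression in \eqref{eq:V} is nonpositive on $L^2_{\mc P}$.

Suppose that \eqref{eq:tau} holds. The inequality $2\xi\,\mc V\xi\le\tau\xi^2+(\mc V\xi)^2/\tau$ and \eqref{eq:V} give $EF_0\le\eps\|\xi\|^2$. This proves sufficiency.

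Conversely, assume admissibility. Put $\tau_0=\eps-A$ and $\tau_{k+1}=\tau_0-\mc L(1/\tau_k)$. We show by induction that $\tau_k\ge\eps$ a.e. Let $k\ge0$, and assume this for all smaller indices. Take a deterministic $\xi_0$ supported in an interval $I$ of length less than $\delta$, and set
\[
\xi_{l+1}=\mc V\xi_l/\tau_{k-1-l}\quad(0\le l<k),\qquad\xi_{k+1}=\mc V\xi_k .
\]
The function $E\xi_l$ is supported in $I+l\delta$. So $\langle\phi\xi_0,\xi_l\rangle=0$ for $l\ge1$ and every bounded deterministic $\phi$. Repeated use of \eqref{eq:V} extends this to $\langle\phi\xi_l,\xi_{l'}\rangle=0$ for all $l\ne l'$.

Put $n_l=\langle\tau_{k-l}\xi_l,\xi_l\rangle$ for $l\le k$. For $l<k$, \eqref{eq:V} gives
\[
\langle\xi_{l+1},\mc V\xi_l\rangle=n_{l+1},\qquad\langle\tau_0\xi_l,\xi_l\rangle=n_l+n_{l+1}.
\]
For $\xi=\xi_0+\dots+\xi_k$ we conclude that
\[
\eps\|\xi_0\|^2\le\eps\|\xi\|^2\le\langle\tau_0\xi,\xi\rangle-2\langle\xi,\mc V\xi\rangle=n_0=\langle\tau_k\xi_0,\xi_0\rangle .
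\]
Hence $\tau_k\ge\eps$ a.e. As $\mc L$ preserves order, the sequence $\tau_k$ is nonincreasing. Its limit, modified on a null set, satisfies \eqref{eq:tau} with equality.

$(ii)$ Put $A_*=Q_{xx}+Q_{yy}+\delta Q_{\Lambda\Lambda}$ and $D=Q_{xy}^2+\delta Q_{x\Lambda}^2$. If \eqref{eq:formula} holds, then $\tau(t)=e^{-rt}(\sqrt D+\eps)$ satisfies \eqref{eq:tau} for $e^{-rt}Q$. Indeed, the left hand side is at most $e^{-rt}(\eps+A_*+2\sqrt D)$.

If \eqref{eq:formula} fails, choose $0<\eps<A_*+2\sqrt D$, and suppose that $\tau$ satisfies \eqref{eq:tau}. For $k\delta<T$, let $m_k>0$ be the essential supremum of $\tau$ on $[0,T-k\delta]$. Then $m_1\le\eps-A_*$, and
\[
m_{k+1}\le\eps-A_*-D/m_k\le m_k-(A_*+2\sqrt D-\eps).
\]
For large $T$, this forces some $m_k$ to be negative, a contradiction.
\end{proof}

The coefficient $Q_{y\Lambda}$ does not occur in the criterion, so it may be arbitrarily large. By Theorem~\ref{thm:sharp}$(ii)$, sums of admissible bounds are admissible. Bounds for different spans can therefore be added.

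\begin{remark}
\rm Two further examples, with $n=d=1$, show the role of the remaining variables.
\begin{enumerate}
\item[$(i)$] \emph{Late information.} Let $\rho(t)=(t-\delta_0)^+$ and $Q=-x^2-v^2+2kv\Lambda$. Then $(Q,0,0)$ is admissible for every $T$ if and only if $k^2(\delta-\delta_0)^+\le1$. For sufficiency, note that $v\ell$ is supported in $[s+\delta_0,s+\delta]$ for a response at time $s>0$. So $R(s)[a]=(a'')^2$ solves \eqref{eq:R1}--\eqref{eq:R2}. For necessity, take $\xi(t)=t\wedge1$ and $v(t)=kE[\ell(t)|\mc F_{\rho(t)}]$. Then $EF_0=(k^2(\delta-\delta_0)^+-1)T+O(1)$ as $T\to\infty$.
\item[$(ii)$] \emph{Convex bequest.} The bound with $G=\xi^2$, $\kappa=0$ and $Q=-2T(\alpha^x)^2-2(\beta^x)^2-2|\Gamma^x|^2$ satisfies Theorem~\ref{thm:sharp}$(ii)$, by the Cauchy--Schwarz inequality and the It\^o isometry. So the concavity of $\varphi_i$ can be relaxed too.
\end{enumerate}
\end{remark}

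\section{Optimal consumption with recursive utility of gains and losses}
\label{sec:app}

Two players with arbitrary subfiltrations consume from a common fund,
\[
dX(t)=X(t)\Big[\mu_0dt+\sigma_0dB(t)+\int_{\mb R}\gamma_0(\zeta)\tilde N(dt,d\zeta)\Big]-(c_1(t)+c_2(t))dt .
\]
Here $\mu_0,\sigma_0$ are constants and $\gamma_0\in L^2(\nu)$. The rate $c_i$ takes values in $U_i=[\underline c_i,\overline c_i]\subset(0,\infty)$, and the fund may go into debt. Let $\delta_i>0$. The quantity $\sigma_0\Lambda_i(t)$ is the Brownian part of the capital gain over the last $\delta_i$ units of time, and $X(t)-Y_i(t)$ is the net change of the fund. Take
\[
g_i=-\alpha_iw+\ln c_i+V_i(\Lambda_i)+\tilde V_i(x-y_i),\qquad f_i=-a_ie^{-\alpha_it}(x-x_i^*)^2,
\]
with $\alpha_i\ge0$, $h_i=\varphi_i=0$ and $\psi_i(w)=w$. The number $x_i^*$ is a target level. The functions $V_i,\tilde V_i$ are $C^2$ with bounded first derivatives, and $V_i''\le2k_i$, $\tilde V_i''\le2\tilde k_i$ for constants $k_i,\tilde k_i\ge0$.

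Equation \eqref{eq:lambda} gives $\lambda_i(t)=e^{-\alpha_it}$. An S-shaped function such as $V_i=\tanh$ is strictly convex for losses. Then neither $H_i$ nor its maximum over $c_i$ is concave in $\Lambda_i$, for any $a_i$.

\begin{proposition}
Suppose that $4\tilde k_i+\delta_ik_i\le a_i$ for $i=1,2$. For every $T$, a pair $(c_1,c_2)\in\mc A$ is a Nash equilibrium if and only if, $dt\times P$-a.e.,
\begin{equation}\label{eq:cons}
c_i(t)=\min\Big\{\overline c_i,\ \max\Big\{\underline c_i,\ \frac{e^{-\alpha_it}}{(E[p_i(t)|\mc E_t^{(i)}])^+}\Big\}\Big\},\qquad i=1,2,
\end{equation}
where $p_i$ solves \eqref{eq:p} for this pair and $1/0=\infty$. If $\alpha_i,a_i,x_i^*,\delta_i,V_i,\tilde V_i$ are the same for both players, there is exactly one Nash equilibrium.
\end{proposition}

\begin{proof}
Let $G_i=0$, $\kappa_i=0$ and
\[
Q_i(t)=e^{-\alpha_it}\big(-a_ix^2+\tilde k_i(x-y_i)^2+k_i\Lambda_i^2\big).
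\]
For the form in parentheses, the left hand side of \eqref{eq:formula} is $-a_i+4\tilde k_i+\delta_ik_i$. So the bound is admissible by Theorem~\ref{thm:explicit}. The function $H_i^Q$ is concave in $(\theta,c_i)$. By Proposition~\ref{prop:nec}, the Nash equilibria are exactly the solutions of \eqref{eq:foc}. Since $\partial_{c_i}H_i=e^{-\alpha_it}/c_i-p_i$, this condition is \eqref{eq:cons}.

With common parameters, $J_i(c)=E\int_0^Te^{-\alpha t}\ln c_i\,dt+\Phi(c)$, where $\Phi$ does not depend on $i$. The memory $M$ is affine in $c$. Hence $\Phi$ is the sum of a concave functional and $E\int_0^TQ_1(t)[M(t)]dt$. The latter is concave too, by Theorem~\ref{thm:sharp}$(ii)$. Thus
\[
\Pi(c)=\Phi(c)+E\int_0^Te^{-\alpha t}(\ln c_1+\ln c_2)dt
\]
is continuous and strictly concave on the closed, bounded, convex set $\mc A\subset L^2_{\mc P}$. It has a unique maximizer. A unilateral deviation of player $i$ changes $J_i$ and $\Pi$ by the same amount, so this maximizer is an equilibrium. Conversely, at an equilibrium the derivative of $\Pi$ is nonpositive in all feasible directions of each player. By linearity it is nonpositive in all feasible directions. So the equilibrium maximizes $\Pi$.
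\end{proof}

\section{Conclusion}

For FBSDE games with delay and noisy memory that satisfy (A), concavity in the sufficient maximum principle can be replaced by a deterministic curvature bound. The bounds for which this is valid are exactly those satisfying the Riccati condition. For forms in a scalar state and its two memories of one span, the condition reduces to the scalar inequality \eqref{eq:tau}. This allowed us to characterize the equilibria of a non-concave consumption game on every time horizon, under an explicit condition on its parameters.

\end{document}
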